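# A short proof of strong convergence for a viscosity splitting algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhang's strong convergence theorem for a viscosity forward-backward algorithm in a real Hilbert space. The algorithm finds a fixed point of a nonexpansive mapping that is also a zero of $A+B$, provided one exists, where $A$ is inverse-strongly monotone and $B$ is maximal monotone. Moving a constant vector from $A$ to $B$ leaves the iterates unchanged and turns the zeros of the sum into common zeros. One energy inequality and one weak limit then give convergence. Zhang's assumption that the step sizes have bounded variation is not needed; his other hypotheses are retained.

**Keywords:** forward-backward splitting; viscosity approximation; monotone operator; nonexpansive mapping

## 1 Introduction; preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\rightharpoonup$ denotes weak convergence. An operator $M:H\rightrightarrows H$ is *monotone* if $\langle \eta-u,\xi-x\rangle\ge0$ whenever $u\in Mx$ and $\eta\in M\xi$. It is *maximal monotone* if no pair can be added to its graph without destroying this property. Its domain is $\operatorname{Dom}(M)$ and its set of zeros is $M^{-1}(0)$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if
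$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

A mapping is *$\beta$-contractive* if it is Lipschitz with constant $\beta\in[0,1)$, and *nonexpansive* if it is Lipschitz with constant $1$. We write $F(S)$ for the set of fixed points of $S$. If $S:C\to C$ is nonexpansive, then $G=I-S$ is $\frac12$-inverse-strongly monotone, as one sees by expanding $\|(x-y)-(Gx-Gy)\|^2\le\|x-y\|^2$.

Splitting methods for the inclusion $0\in Ax+Bx$ go back to Lions and Mercier [1] and Passty [2]. Zhang [3] combined the forward-backward step with Moudafi's viscosity method [4] and a nonexpansive mapping $S$. The proof of his main result [3, Theorem 2.1] first obtains $x_{n+1}-x_n\to0$ from the resolvent identity and Suzuki's lemma [5], and then treats the residuals one at a time. For $S=I$, a second proof [3, Theorem 2.4] weakens the conditions on the parameters. It uses a comparison of different step sizes and Maingé's two-case argument [6].

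Maingé's argument also underlies the general convergence theorems in [7, 8] and the lemmas on real sequences in [9, 10]. A related lemma is proved directly in [11, Lemma 3.1]. The technique closest to ours comes from work on split fixed point problems, for example [12, 13]. There the negative residual is kept inside the error term of Xu's recursion lemma [14]. We use that idea too, in the form of a direct contradiction that needs no lemma on real sequences.

Our starting point is to decouple $A$ from $B$ before making any estimate. The forward-backward step is then handled by squaring the equation that defines it, and its residuals lie in the graphs of fixed operators. Thus mappings with different step sizes never have to be compared. One argument proves both theorems of [3].

Sections 1 and 2 rely only on Banach's contraction principle and the following textbook facts [15].

- Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed.
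- The projection $\operatorname{Proj}_K$ onto a nonempty closed convex set $K$ is nonexpansive. A point $q\in K$ equals $\operatorname{Proj}_Kx$ exactly when $\langle x-q,p-q\rangle\le0$ for all $p\in K$.
- If $B$ is maximal monotone and $r>0$, then $(I+rB)^{-1}$ is a single-valued mapping from $H$ to $\operatorname{Dom}(B)$. This is needed only for the algorithm to be defined.

We prove two elementary lemmas. The set identity in the first is known from Attouch-Théra duality; see [16, 17]. The second is Minty's monotonicity argument [18], and for $M=I-S$ it gives Browder's demiclosedness principle.

**Lemma 1.1** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $B$ be maximal monotone, and let $p_0\in(A+B)^{-1}(0)$. Put $\tilde Ax=Ax-Ap_0$ and $\tilde Bx=Bx+Ap_0$. Then $\tilde A$ is $\alpha$-inverse-strongly monotone, $\tilde B$ is maximal monotone with the same domain as $B$, and, for all $r>0$,*
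$$(I+rB)^{-1}(I-rA)=(I+r\tilde B)^{-1}(I-r\tilde A),\qquad (A+B)^{-1}(0)=\tilde A^{-1}(0)\cap\tilde B^{-1}(0).$$

*Proof* Adding a constant affects neither domains nor the monotonicity properties. The equation $w=(I+rB)^{-1}(y-rAy)$ means $(y-w)/r\in Ay+Bw$, and $Ay+Bw=\tilde Ay+\tilde Bw$. This gives the first identity and the inclusion $\supset$ in the second.

Conversely, let $0\in Ap+Bp$, so that $-\tilde Ap\in\tilde Bp$. Since $\tilde Ap_0=0$ and $0\in\tilde Bp_0$,
$$\alpha\|\tilde Ap\|^2\le\langle\tilde Ap,p-p_0\rangle\le0.$$
Hence $\tilde Ap=0$ and $0\in\tilde Bp$. □

**Lemma 1.2** *Let $M$ be either a maximal monotone operator with $\operatorname{Dom}(M)\subset C$ or a $\kappa$-inverse-strongly monotone mapping from $C$ to $H$. Then $M^{-1}(0)$ is closed and convex. If $u_k\in Mx_k$, $u_k\to0$ and $x_k\rightharpoonup p$, then $p\in M^{-1}(0)$.*

*Proof* Put $\kappa=0$ in the first case. In both cases, any pairs $(x,u)$ and $(\xi,\eta)$ in the graph of $M$ satisfy
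$$\langle\eta-u,\xi-x\rangle\ge\kappa\|\eta-u\|^2.\tag{1.1}$$
A point $p\in C$ is a zero of $M$ if and only if
$$\langle\eta,\xi-p\rangle\ge\kappa\|\eta\|^2\quad\text{whenever }\eta\in M\xi.\tag{1.2}$$
Necessity follows from (1.1). For sufficiency, use maximality in the first case and take $\xi=p$ in the second. Each inequality in (1.2) defines a closed convex set of points $p$, which proves the first assertion. For the second, the weak limit $p$ lies in $C$, and (1.1) with $(x,u)=(x_k,u_k)$ becomes (1.2) in the limit. □

## 2 Main results

**Theorem 2.1** *Suppose that $S:C\to C$ is nonexpansive, $f:C\to C$ is $\beta$-contractive, $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $B$ is maximal monotone with $\operatorname{Dom}(B)\subset C$. Suppose also that $\Omega=F(S)\cap(A+B)^{-1}(0)$ is nonempty. Given $x_1\in C$, $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $r_n\in(0,2\alpha)$, define*
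$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S(I+r_nB)^{-1}(y_n-r_nAy_n),\quad n\ge1.\end{cases}\tag{2.1}$$
*Let the parameters satisfy*

- (a) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (b) *$\limsup_n\beta_n<1$, and either $\liminf_n\beta_n>0$ or $S=I$;*
- (c) *$0<a\le r_n\le b<2\alpha$ for some constants $a,b$.*

*Then $\{x_n\}$ converges in norm to the unique $\bar x\in\Omega$ such that*
$$\langle f(\bar x)-\bar x,p-\bar x\rangle\le0,\quad\forall p\in\Omega.\tag{2.2}$$

*Proof* Replace $A,B$ by the operators $\tilde A,\tilde B$ of Lemma 1.1. This changes neither the iterates nor $\Omega$, and now
$$\Omega=A^{-1}(0)\cap B^{-1}(0)\cap(I-S)^{-1}(0).$$
By Lemma 1.2, $\Omega$ is closed and convex. Condition (2.2) says that $\bar x$ is fixed by the contraction $\operatorname{Proj}_\Omega f$, so it has exactly one solution. Put $v=f(\bar x)-\bar x$ and $\gamma=1-\beta$.

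*The energy inequality.* We estimate each of the three operations in (2.1) once. Since $y_n-\bar x-\alpha_nv=\alpha_n(f(x_n)-f(\bar x))+(1-\alpha_n)(x_n-\bar x)$,
$$\|y_n-\bar x-\alpha_nv\|\le(1-\gamma\alpha_n)\|x_n-\bar x\|.\tag{2.3}$$

Let $w_n=(I+r_nB)^{-1}(y_n-r_nAy_n)\in C$, so that
$$w_n+r_nu_n=y_n-r_nAy_n\quad\text{with }u_n\in Bw_n.$$
Subtract $\bar x$ and square both sides. As $0\in B\bar x$ and $A\bar x=0$, we have $\langle u_n,w_n-\bar x\rangle\ge0$ and $\langle Ay_n,y_n-\bar x\rangle\ge\alpha\|Ay_n\|^2$. Therefore
$$\|w_n-\bar x\|^2+r_n^2\|u_n\|^2\le\|y_n-\bar x\|^2-r_n(2\alpha-r_n)\|Ay_n\|^2.\tag{2.4}$$

Expanding the square of a convex combination and using $\|Sw_n-\bar x\|\le\|w_n-\bar x\|$ gives
$$\|x_{n+1}-\bar x\|^2\le\beta_n\|x_n-\bar x\|^2+(1-\beta_n)\bigl(\|w_n-\bar x\|^2-\beta_n\|x_n-Sw_n\|^2\bigr).\tag{2.5}$$

Let $R=\max\{\|x_1-\bar x\|,\|v\|/\gamma\}$. If $x_n$ is within distance $R$ of $\bar x$, then (2.3), (2.4) and (2.5) show in turn that $y_n$, $w_n$ and $x_{n+1}$ are too. By induction this holds for all $n$.

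Set $s_n=\|x_n-\bar x\|^2$, $t_n=\gamma\alpha_n(1-\beta_n)\in(0,1)$ and
$$D_n=r_n(2\alpha-r_n)\|Ay_n\|^2+r_n^2\|u_n\|^2+\beta_n\|x_n-Sw_n\|^2.$$
Squaring (2.3) gives $\|y_n-\bar x\|^2\le(1-\gamma\alpha_n)s_n+2\alpha_n\langle v,y_n-\bar x\rangle$. Together with (2.4) and (2.5), this yields
$$s_{n+1}\le(1-t_n)s_n+(1-\beta_n)\bigl(2\alpha_n\langle v,y_n-\bar x\rangle-D_n\bigr).\tag{2.6}$$

*The weak limit.* Fix $\varepsilon>0$. We claim that, for all large $n$,
$$s_{n+1}\le(1-t_n)s_n+t_n\varepsilon.\tag{2.7}$$
Otherwise, by (2.6) and boundedness, there is a subsequence along which $y_n\rightharpoonup p$ and
$$0\le D_n<\alpha_n\bigl(2\langle v,y_n-\bar x\rangle-\gamma\varepsilon\bigr).\tag{2.8}$$
In particular, $2\langle v,p-\bar x\rangle\ge\gamma\varepsilon$, so $p\notin\Omega$ by (2.2).

Along the same subsequence, (2.8) gives $D_n\le2R\|v\|\alpha_n\to0$. By (c), $Ay_n\to0$ and $u_n\to0$. Hence $y_n-w_n=r_n(Ay_n+u_n)\to0$ and $w_n\rightharpoonup p$. Also $(I-S)w_n\to0$. This is trivial if $S=I$; otherwise (b) gives $x_n-Sw_n\to0$, while $y_n-x_n=\alpha_n(f(x_n)-x_n)\to0$. Lemma 1.2, applied to $A$, $B$ and $I-S$, now gives $p\in\Omega$. This contradiction proves the claim.

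If (2.7) holds for all $n\ge m$, then iterating it gives
$$s_{n+1}\le\varepsilon+s_m\prod_{k=m}^n(1-t_k).$$
The product tends to zero, because $\sum_kt_k=\infty$ by (a) and (b). Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to\bar x$. □

The first alternative in (b) gives [3, Theorem 2.1], without its hypothesis $\sum_n|r_n-r_{n-1}|<\infty$. The second gives [3, Theorem 2.4], which we record separately.

**Corollary 2.2** *Let $f$, $A$, $B$ be as in Theorem 2.1, with $(A+B)^{-1}(0)\neq\emptyset$. Assume (a), (c) and $0\le\beta_n\le\bar\beta<1$. Then the sequence (2.1) with $S=I$ converges in norm to the unique solution of (2.2) for $\Omega=(A+B)^{-1}(0)$.*

The same proof allows $r_n$ and $\beta_n$ to approach the ends of their intervals slowly enough. The ratio $\alpha_n/r_n^2$ below also appears in [19], for viscosity iterations for equilibrium problems.

**Theorem 2.3** *Theorem 2.1 remains true if (a)–(c) are replaced by*

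- (a′) *$\sum_n\alpha_n(1-\beta_n)=\infty$;*
- (b′) *either $\beta_n>0$ for all $n$ and $\alpha_n/\beta_n\to0$, or $S=I$;*
- (c′) *$\alpha_n/r_n^2\to0$ and $\alpha_n/(r_n(2\alpha-r_n))\to0$.*

*Proof* Conditions (a)–(c) were used for three purposes. The first was $\alpha_n\to0$, which follows from (c′) since $r_n<2\alpha$. The second was $\sum_nt_n=\infty$, which is (a′). The third was to deduce from $D_n\le2R\|v\|\alpha_n$ that $Ay_n\to0$, $u_n\to0$ and, unless $S=I$, $x_n-Sw_n\to0$. These limits follow from (b′), (c′) and the definition of $D_n$. □

**Remark 2.4** The proof of Theorem 2.1 differs from the earlier arguments as follows.

(i) Unlike [3], it does not estimate $x_{n+1}-x_n$ or show that any residual vanishes along the whole sequence. The resolvent identity, Suzuki's lemma and the comparison of step sizes are not used.

(ii) Unlike the arguments of [6–10], it does not distinguish cases according to the behavior of $\{s_n\}$, either in the proof or inside a lemma. No auxiliary sequence of indices is constructed.

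(iii) The technique of [12, 13] shows that the upper limit of a normalized error is finite, evaluates it along a subsequence attaining it, and applies Xu's lemma. Here (2.8) supplies both halves of a contradiction at once, and (2.7) is solved by a product.

(iv) To apply a general theorem such as those in [7, 8], one must still verify strong (quasi-)nonexpansiveness and a closedness condition for a varying family of composite mappings. Lemma 1.1 removes this work. The proof does not even require showing that $(I+r_nB)^{-1}(I-r_nA)$ is nonexpansive.

## 3 Applications

We specialize Theorem 2.1 to the three kinds of problem considered in [3]. In this section $f$, $S$, $A$ and the parameters satisfy the hypotheses of Theorem 2.1, including (a)–(c). As before, $x_1\in C$ and $y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n$.

Let $\Phi:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

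- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Put $B_\Phi x=\{z\in H:\Phi(x,y)\ge\langle y-x,z\rangle\ \forall y\in C\}$ for $x\in C$, and $B_\Phi x=\emptyset$ otherwise. Under (A1)–(A4), $B_\Phi$ is maximal monotone [20].

**Theorem 3.1** *Let $\Phi$ satisfy (A1)–(A4), and suppose that*
$$\Omega=\{x\in F(S):\Phi(x,y)+\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}$$
*is nonempty. Then the sequence (2.1) with $B=B_\Phi$ converges in norm to the unique solution of (2.2).*

*Proof* The inequalities defining $\Omega$ say that $-Ax\in B_\Phi x$, so Theorem 2.1 applies. □

**Theorem 3.2** *Suppose that $\Omega=\{x\in F(S):\langle Ax,y-x\rangle\ge0\ \forall y\in C\}$ is nonempty. Then the iteration*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\operatorname{Proj}_C(y_n-r_nAy_n)$$
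*converges in norm to the unique solution of (2.2).*

*Proof* Take $\Phi=0$ in Theorem 3.1. The characterization of the projection gives $(I+rB_\Phi)^{-1}=\operatorname{Proj}_C$. □

**Theorem 3.3** *Take $C=H$ and $S=I$. Let $W:H\to\mathbb R$ be convex and differentiable with $\frac1\alpha$-Lipschitz gradient, and let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. If $\Omega=\operatorname{argmin}(W+g)$ is nonempty, then the iteration*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)(I+r_n\partial g)^{-1}\bigl(y_n-r_n\nabla W(y_n)\bigr)$$
*converges in norm to the unique solution of (2.2).*

*Proof* Under these assumptions, $\nabla W$ is $\alpha$-inverse-strongly monotone by the Baillon-Haddad theorem, the subdifferential $\partial g$ is maximal monotone, and $\Omega=(\nabla W+\partial g)^{-1}(0)$; see [15]. Apply Theorem 2.1. □

## 4 Conclusions

When $A$ is inverse-strongly monotone and $A+B$ has a zero, a constant shift turns the splitting problem into a common zero problem without changing the algorithm. Both convergence theorems of [3] then follow from the energy inequality (2.6) and one weak limit. The step sizes may vary arbitrarily in a compact subinterval of $(0,2\alpha)$.
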